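# A short convergence proof for stale and compressed gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khirirat, Feyzmahdavian and Johansson showed that the incremental aggregated gradient method with unbiased quantization at every worker converges linearly to a ball around the optimum. This paper proves their theorem, with the same step-sizes, rate and residual error, from one counting inequality and one induction. The proof does not use convexity of the component functions. It also gives a smaller residual error, which vanishes when the quantizer is exact.

## 1. Introduction

Training a model on data held by $m$ workers leads to the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^m f_i(x), \tag{1.1}
$$

where $f_i$ is the loss of worker $i$. A master node that does not wait for slow workers has access only to the stale gradient

$$
g_k=\sum_{i=1}^m\nabla f_i(x_{k-\tau_k^i}),\qquad 0\le\tau_k^i\le\tau. \tag{1.2}
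$$

The update $x_{k+1}=x_k-\gamma g_k$ is the *incremental aggregated gradient* (IAG) method [2]. To save communication, each term of (1.2) can be passed through a random quantizer. The resulting algorithm, Q-IAG, is the most general one studied by Khirirat, Feyzmahdavian and Johansson [1]. We take its guarantee for strongly convex problems, [1, Theorem 6.1], as the main theorem of that paper.

The original proof uses two conflict-graph lemmas, a lemma on the gradient error, an expansion of the squared distance to the optimum, and a cited result on delayed recursions.

**Contributions.** We prove this theorem in full (Theorem 5.1), and Appendices A and C contain the whole argument. One count of the workers that share a coordinate replaces both conflict-graph lemmas. The rest is a direct induction in the root-mean-square norm, where the triangle inequality handles staleness and Pythagoras' theorem handles quantization. The method also proves [1, Theorem 4.5], the other strongly convex result with delays, and improves the constants of the main theorem. We do not revisit the synchronous or non-strongly convex results of [1].

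**Related work.** As in [1], we view IAG as gradient descent with an error controlled by the last $\tau$ steps. This view comes from Gürbüzbalaban, Ozdaglar and Parrilo [3]. Both papers finish with a sequence lemma from [4, 5]; see also [6]. Our identity (C.2) is the elementary fact behind those lemmas.

Induction on a mean-square bound was used by Mitra [7] and Adibi et al. [8] to show that stochastic approximation iterates stay bounded. We induct on the decaying bound itself. Counting workers per coordinate appears in Richtárik, Gasanov and Burlachenko [9, Lemma 4]. Our Lemma 2.4 gives each worker its own weight, which lets one inequality recover both sparsity constants of [1].

Later analyses cover different settings. Gorbunov et al. [10] treat independently quantized gradients with a common constant delay. The proofs in [6] and in Zhu, Heath and Mitra [11] give better dependence on the delay and the condition number for IAG without quantization. We know of no earlier proof of Theorem 5.1 besides the one in [1].

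## 2. Notations and Assumptions

For $x\in\mathbb R^d$, we write $x^c$ for coordinate $c$, $\|x\|$ for the Euclidean norm, and $\operatorname{supp}(x)=\{c: x^c\neq0\}$. Random vectors are measured in the Hilbert space norm

$$
\|X\|_{\mathbf E}=\big(\mathbf E\|X\|^2\big)^{1/2}.
$$

The initial point $x_0$ and the integer delays in (1.2) are arbitrary but fixed, and $x_j=x_0$ for $j<0$. Random delays independent of the quantizers are covered by conditioning on them.

**Assumption 2.1.** Every $\nabla f_i$ is $L$-Lipschitz continuous.

**Assumption 2.2.** The sum $f$ is $\mu$-strongly convex for some $\mu>0$.

**Assumption 2.3.** There are $a_1,\dots,a_m\in\mathbb R^d$ with $\operatorname{supp}(\nabla f_i(x))\subseteq\operatorname{supp}(a_i)$ for all $i$ and $x$.

These follow from the assumptions of [1], where each $f_i$ is also convex and of the form $\ell(a_i^Tx,b_i)$. Let $x^\star$ be the minimizer of $f$ and $f^\star=f(x^\star)$. We use the standard consequences of strong convexity,

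$$
\langle\nabla f(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2,\qquad
\frac\mu2\|x-x^\star\|^2\le f(x)-f^\star\le\frac{\|\nabla f(x)\|^2}{2\mu}. \tag{2.1}
$$

Let $\Delta_i$ count the indices $j\ne i$ for which $\operatorname{supp}(a_j)$ meets $\operatorname{supp}(a_i)$. Let $\Delta_{\rm ave}$ and $\Delta_{\max}$ be the mean and the maximum of these counts. The two sparsity constants of [1] are

$$
\bar L=L\sqrt{m(1+\Delta_{\rm ave})},\qquad
\sigma=\min\Big(\sqrt{m(1+\Delta_{\rm ave})},\,1+\Delta_{\max}\Big).
$$

(In [1], $\bar L$ is written with $\min(\Delta_{\rm ave},\Delta_{\max})$, which equals $\Delta_{\rm ave}$.) Since $1+\Delta_{\rm ave}\le1+\Delta_{\max}\le m$, we have

$$
\bar L^2\le m\sigma L^2,\qquad \sigma\le m. \tag{2.2}
$$

Both constants come from a single inequality.

**Lemma 2.4.** *Let $u_1,\dots,u_m$ be random vectors with $\operatorname{supp}(u_i)\subseteq\operatorname{supp}(a_i)$ and $\|u_i\|_{\mathbf E}\le Lr+s_i$, where $r,s_i\ge0$. Then*

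$$
\Big\|\sum_{i=1}^m u_i\Big\|_{\mathbf E}\le\bar Lr+\Big(\sigma\sum_{i=1}^m s_i^2\Big)^{1/2}.
$$

*Proof.* See Appendix A.

The choice $u_i=\nabla f_i(x)-\nabla f_i(y)$ shows that $\nabla f$ is $\bar L$-Lipschitz continuous. In particular, $\mu\le\bar L$.

## 3. Unbiased random quantization

We work with the class of quantizers used in [1].

**Definition 3.1.** A random map $Q:\mathbb R^d\to\mathbb R^d$ is an *unbiased random quantizer* with parameter $\alpha$ if, for all $v$,

$$
\operatorname{supp}(Q(v))\subseteq\operatorname{supp}(v),\qquad
\mathbf E\,Q(v)=v,\qquad
\mathbf E\|Q(v)\|^2\le\alpha\|v\|^2.
$$

As in the proofs of [1], every call to $Q$ at iteration $k$ has these properties conditionally on $x_0,\dots,x_k$. Calls within one iteration may depend on each other.

Put $\beta=\alpha-1\ge0$. If $v$ is a square-integrable function of $x_0,\dots,x_k$, then the error $Q(v)-v$ at iteration $k$ is supported in $\operatorname{supp}(v)$ and has conditional mean zero. It is therefore orthogonal in mean square to every square-integrable function of $x_0,\dots,x_k$. In particular, it is orthogonal to $v$, so

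$$
\|Q(v)-v\|_{\mathbf E}\le\sqrt\beta\,\|v\|_{\mathbf E}. \tag{3.1}
$$

## 4. Compressed IAG Method

We first treat the easier case in which the stale gradient is quantized after it has been summed:

$$
x_{k+1}=x_k-\gamma Q(g_k). \tag{4.1}
$$

The main theorem does not depend on this section.

**Theorem 4.1** ([1, Theorem 4.5]). *Let Assumptions 2.1–2.3 hold, and let*

$$
0<\gamma<\min\Big(\frac{\mu}{\sqrt\alpha\,\tau\bar L^2},\ \frac1{\alpha\bar L}\Big),
$$

*where the first entry is $+\infty$ if $\tau=0$. Then, for all $k\ge0$, iteration (4.1) satisfies*

$$
\mathbf E f(x_k)-f^\star\le\Big(1-\mu\gamma+\frac{\alpha\bar L^4\gamma^3\tau^2}{\mu}\Big)^{k/(1+2\tau)}\big(f(x_0)-f^\star\big). \tag{4.2}
$$

*Proof.* See Appendix B.

There is no residual error here, because the vector being quantized vanishes at the optimum.

## 5. Q-IAG Method

We now quantize each worker's gradient separately:

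$$
x_{k+1}=x_k-\gamma\sum_{i=1}^mQ\big(\nabla f_i(x_{k-\tau_k^i})\big). \tag{5.1}
$$

The individual gradients need not vanish at $x^\star$. We measure them by $D=\sum_{i=1}^m\|\nabla f_i(x^\star)\|^2$.

**Theorem 5.1** ([1, Theorem 6.1]). *Let Assumptions 2.1–2.3 hold, let $\theta>0$, and let*

$$
0<\gamma<\bar\gamma=\frac{2\mu}{1+m\sigma\alpha L^2\,(2\bar L^2\tau^2+1+\theta)}.
$$

*Then, for all $k\ge0$, iteration (5.1) satisfies*

$$
\mathbf E\|x_k-x^\star\|^2\le(p+q)^{k/(1+2\tau)}\|x_0-x^\star\|^2+\frac{e}{1-p-q}, \tag{5.2}
$$

*where*

$$
\begin{aligned}
p&=1-2\mu\gamma+\gamma^2,\\
q&=\gamma^2m\sigma\alpha L^2\,(2\bar L^2\tau^2+1+\theta),\\
e&=\gamma^2\alpha\,\big(2m\bar L^2\tau^2+(1+1/\theta)\sigma\big)D.
\end{aligned}
$$

*Proof.* See Appendix C.

The two proofs compare as follows.

| Proof in [1] | Proof given here |
|---|---|
| Two expansions over pairs of workers, each estimated for both sparsity measures (Appendices A and F) | One count per coordinate |
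| A gradient-error lemma and two separate second-moment estimates of the update (Appendix L) | One bound on the step length, then the triangle inequality |
| A recursion with a running maximum, solved by a cited lemma | The identity (C.2) |

Our proof never takes a maximum of random variables. It therefore avoids the passage from such a maximum to a maximum of expectations, which is left implicit in [1, Appendix L].

Estimating less generously in the last step gives better constants.

**Corollary 5.2.** *Let Assumptions 2.1–2.3 hold, let $\theta>0$, and put*

$$
q'=\gamma^2\bar L^2\big((1+2\beta)\bar L^2\tau^2+1+(1+\theta)\beta\big),\qquad
e'=\gamma^2\beta\sigma\big(2\bar L^2\tau^2+1+1/\theta\big)D.
$$

*For every $\gamma>0$ with $p+q'<1$, the bound (5.2) holds with $q',e'$ in place of $q,e$.*

*Proof.* See Appendix D.

By (2.2), $q'\le q$ and $e'\le e$. An exact quantizer has $\beta=0$, so $e'=0$ and we recover linear convergence of IAG to the optimum itself.

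**Remark 5.3.** The conditional unbiasedness in Section 3 means that a gradient is quantized afresh each time it is used. This convention cannot be dropped: (5.2) can fail if the master stores a quantized message and reuses it. Appendix E gives an example.

## 6. Conclusions and Future Work

The convergence theorem for Q-IAG follows from one sparsity inequality and one induction, with no loss in its constants. By Remark 5.3, the variant with stored messages needs a different residual term. It would be useful to have an equally short proof for that variant.

## Appendix A. Proof of Lemma 2.4

Let $n_c$ be the number of workers $i$ with $c\in\operatorname{supp}(a_i)$. Put $w_i=\max\{n_c:c\in\operatorname{supp}(a_i)\}$, with $w_i=0$ if $a_i=0$. The Cauchy–Schwarz inequality in each coordinate gives

$$
\Big\|\sum_iu_i\Big\|^2\le\sum_cn_c\sum_i(u_i^c)^2\le\sum_iw_i\|u_i\|^2.
$$

If $w_i>0$, worker $i$ belongs to a group of $w_i$ workers sharing a coordinate, and every member $j$ of this group has $1+\Delta_j\ge w_i$. Taking $j=i$ gives $w_i\le1+\Delta_i$. Summing over the group gives $w_i^2\le m(1+\Delta_{\rm ave})$. Hence $L^2\sum_iw_i\le\bar L^2$ and $w_i\le\sigma$.

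Taking expectations and using the triangle inequality in $\mathbb R^m$,

$$
\Big\|\sum_iu_i\Big\|_{\mathbf E}\le\Big(\sum_iw_i(Lr+s_i)^2\Big)^{1/2}\le\bar Lr+\Big(\sigma\sum_is_i^2\Big)^{1/2}.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 4.1

Let $\lambda$ be the base of the power in (4.2), and let $B_k$ be the right-hand side of (4.2) for any integer $k$. The step-size condition gives $\mu\gamma<1$ and $0<\lambda<1$. Thus $B_k$ is non-increasing and (4.2) holds for $k\le0$.

Suppose that (4.2) holds up to some $k\ge0$, and put $r=(2B_{k-2\tau}/\mu)^{1/2}$. By (2.1), $\|x_j-x^\star\|_{\mathbf E}\le r$ for $k-2\tau\le j\le k$. Since $\nabla f(x^\star)=0$, Lemma 2.4 gives $\|g_j\|_{\mathbf E}\le\bar Lr$ for $\max(0,k-\tau)\le j\le k$. Each of the last $\tau$ steps therefore has norm at most $\gamma\sqrt\alpha\bar Lr$. The triangle inequality and Lemma 2.4 now give

$$
\|g_k-\nabla f(x_k)\|_{\mathbf E}\le\gamma\tau\sqrt\alpha\,\bar L^2r.
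$$

Using the $\bar L$-smoothness of $f$, the bound $\gamma\alpha\bar L\le1$, and then (2.1),

$$
\begin{aligned}
\mathbf Ef(x_{k+1})-f^\star
&\le\mathbf Ef(x_k)-f^\star-\gamma\,\mathbf E\langle\nabla f(x_k),g_k\rangle+\tfrac\gamma2\|g_k\|_{\mathbf E}^2\\
&=\mathbf Ef(x_k)-f^\star-\tfrac\gamma2\|\nabla f(x_k)\|_{\mathbf E}^2+\tfrac\gamma2\|g_k-\nabla f(x_k)\|_{\mathbf E}^2\\
&\le(1-\mu\gamma)B_k+\tfrac12\alpha\bar L^4\gamma^3\tau^2r^2\\
&\le\lambda B_{k-2\tau}=B_{k+1}.\qquad\blacksquare
\end{aligned}
$$

## Appendix C. Proof of Theorem 5.1

By (2.1) and the Lipschitz continuity of $\nabla f$, an exact gradient step satisfies

$$
\|x-\gamma\nabla f(x)-x^\star\|\le\rho\|x-x^\star\|,\qquad \rho=\big(1-2\mu\gamma+\gamma^2\bar L^2\big)^{1/2}.
$$

The condition $\gamma<\bar\gamma$ says that $p+q<1$, and (2.2) gives $q\ge\gamma^2\bar L^2$. Hence

$$
0<\rho^2+\gamma^2=p+\gamma^2\bar L^2\le p+q<1. \tag{C.1}
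$$

Let $B_k$ be the right-hand side of (5.2) for any integer $k$. This sequence is non-increasing, and substitution shows that

$$
B_{k+1}=(p+q)B_{k-2\tau}+e. \tag{C.2}
$$

The bound (5.2) holds for $k\le0$. Suppose that it holds up to some $k\ge0$, and put $r=B_{k-2\tau}^{1/2}$. Then $\|x_j-x^\star\|_{\mathbf E}\le r$ for $k-2\tau\le j\le k$.

*Recent steps are short.* Write (5.1) as $x_{j+1}=x_j-\gamma(g_j+\xi_j)$, where $\xi_j$ is the sum of the quantization errors. Let $\max(0,k-\tau)\le j\le k$. Then

$$
\|\nabla f_i(x_{j-\tau_j^i})-\nabla f_i(x^\star)\|_{\mathbf E}\le Lr.
$$

By (3.1), the quantization error of worker $i$ has norm at most $\sqrt\beta\,(Lr+\|\nabla f_i(x^\star)\|)$. Since $\sum_i\nabla f_i(x^\star)=0$, Lemma 2.4 gives

$$
\|g_j\|_{\mathbf E}\le\bar Lr,\qquad
\|\xi_j\|_{\mathbf E}\le N:=\sqrt\beta\,\big(\bar Lr+\sqrt{\sigma D}\big).
$$

These two vectors are orthogonal, so $\|x_{j+1}-x_j\|_{\mathbf E}\le\gamma M$, where $M=(\bar L^2r^2+N^2)^{1/2}$. At most $\tau$ such steps separate $x_{k-\tau_k^i}$ from $x_k$. Thus $\|x_{k-\tau_k^i}-x_k\|_{\mathbf E}\le\gamma\tau M$, and Lemma 2.4 gives

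$$
\|g_k-\nabla f(x_k)\|_{\mathbf E}\le\gamma\tau\bar LM.
$$

*The next iterate obeys the bound.* We use, in order, orthogonality, the triangle inequality, the Cauchy–Schwarz inequality in $\mathbb R^2$, and (C.1):

$$
\begin{aligned}
\|x_{k+1}-x^\star\|_{\mathbf E}^2
&=\|x_k-\gamma g_k-x^\star\|_{\mathbf E}^2+\gamma^2\|\xi_k\|_{\mathbf E}^2\\
&\le(\rho r+\gamma\cdot\gamma\tau\bar LM)^2+\gamma^2N^2\\
&\le(\rho^2+\gamma^2)(r^2+\gamma^2\tau^2\bar L^2M^2)+\gamma^2N^2\\
&\le pr^2+\gamma^2M^2+\gamma^2\tau^2\bar L^2M^2.
\end{aligned}\tag{C.3}
$$

For every $t>0$, Young's inequality and (2.2) give

$$
M^2\le\alpha\big(\bar Lr+\sqrt{\sigma D}\big)^2\le\alpha\sigma\big((1+t)mL^2r^2+(1+1/t)D\big). \tag{C.4}
$$

In the last line of (C.3), use $t=\theta$ for the second term and $t=1$ for the third. Since $\sigma\le m$, we obtain

$$
\|x_{k+1}-x^\star\|_{\mathbf E}^2\le(p+q)r^2+e=B_{k+1}.\qquad\blacksquare
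$$

## Appendix D. Proof of Corollary 5.2

Since $q'\ge\gamma^2\bar L^2$, the argument through (C.3) applies with $q',e'$ in place of $q,e$. Replace (C.4) by

$$
M^2=\bar L^2r^2+\beta\big(\bar Lr+\sqrt{\sigma D}\big)^2\le\big(1+(1+t)\beta\big)\bar L^2r^2+(1+1/t)\beta\sigma D.
$$

The same two choices of $t$ bound (C.3) by $(p+q')r^2+e'$. $\blacksquare$

## Appendix E. Example for Remark 5.3

Take $d=1$, $m=2$, $f_1(x)=(x-64)^2/128$ and $f_2(x)=(x+64)^2/128$. Let $Q(v)$ equal $2v$ or $0$ with equal probability, independently in each call. Then

$$
x^\star=0,\qquad L=\tfrac1{64},\qquad \mu=\bar L=\tfrac1{32},\qquad \sigma=\alpha=D=2.
$$

Choose $\tau=32$, $\theta=1$ and $\gamma=\bar\gamma/2<\mu$. Then $1-p-q=\mu\gamma$ and $e=32\gamma^2$, so the right-hand side of (5.2) tends to $32\gamma/\mu$.

Suppose that both workers quantize their current gradients at $k=0,33,66,\dots$, and that the master reuses these messages in between. All delays are at most $32$. With $y_n=x_{33n}$ and $h=33\gamma$,

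$$
\mathbf Ey_{n+1}^2=(1-h\mu)^2\,\mathbf Ey_n^2+h^2\,\mathbf E\big[f_1'(y_n)^2+f_2'(y_n)^2\big]\ge(1-2h\mu)\,\mathbf Ey_n^2+2h^2.
$$

Since $0<2h\mu<1$, it follows that $\liminf_n\mathbf Ey_n^2\ge h/\mu=33\gamma/\mu$. Thus (5.2) fails for this variant.
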